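# A SHORT CONVERGENCE PROOF FOR AN $L_\infty$ EXACT PENALTY ALGORITHM IN SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Price and Coope showed that every cluster point of their sequential quadratic programming algorithm for $C^1$ semi-infinite problems is a critical point of an $L_\infty$ exact penalty function. They assume that the iterates are bounded, that the constraint has finitely many global maximizers which the algorithm tracks, that the Hessian estimates are bounded and uniformly positive definite, and that the penalty parameters eventually stay fixed. A short, self-contained proof is given under these hypotheses, with boundedness of the iterates omitted. It rests on one inequality, obtained from the constraint which is largest at a rejected trial point.

## 1 Introduction.

A Semi-Infinite Programme (SIP) has finitely many variables and infinitely many constraints. Exact penalty functions are a standard means of making algorithms for such problems globally convergent [4,5,12,13]. The analysis often uses the implicit function theorem to reduce the constraints locally to finitely many smooth ones. Price and Coope [9, theorem 5.2] showed that, for their $L_\infty$ penalty algorithm, finiteness of the set of global maximizers can take the place of this reduction. The present paper gives a simpler proof of their theorem.

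The proof in [9] first studies how the maximizers move along rays, and deduces that the quadratic programming model agrees with the penalty function to first order (propositions 3.2 and 3.4, and theorem 3.5). It then forms a limiting quadratic programme from limits of the index sets and Hessian estimates, shows that the search directions converge to its solution, and transfers the line search to it. The proof below needs neither the approximation theorem nor the limiting programme. The same authors returned to the method in [10,11]; the comparison made here is with [9], the only version examined in full.

Examining the last step rejected by an Armijo search is a classical device [1, section 1.2]. Convergence proofs for searches based on convex models are given by Burke [2], Burke and Engle [3], and Ochs, Fadili and Brox [7]. The outline followed here is closest to that of [7, proposition 20]. These arguments start from a two-sided bound on the error of the model. For a model built from a changing finite subset of the constraints, such a bound would first have to be proved. It is avoided here by applying convexity to one linearized constraint, which need not occur in the model. The constraint responsible for a rejected step is also used by Panier and Tits [8] and by Zhou and Tits [14], who add it to the next subproblem. Comparing maximizers at neighbouring points goes back to Danskin [6], and also underlies Powell's proof of [9, proposition 3.4]. No result from these works is assumed.

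The problem is

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x,t)\le 0\quad\forall t\in T. \tag{1}$$

Here $T\subset\mathbb R^p$ is non-empty and compact, $f$ is continuously differentiable, and $g$ and $\nabla_xg$ are continuous on $\mathbb R^n\times T$. The further conditions placed on $T$ and $g$ in [9] are not needed.

## 2 The penalty function and its linearization.

For parameters $\mu>0$ and $\nu\ge0$, the penalty function is

$$\phi(x)=f(x)+P\Big(\max_{t\in T}g(x,t)\Big),\qquad\text{where}\quad P(r)=\mu[r]_++\tfrac12\nu[r]_+^2 .$$

The function $P$ is non-negative, non-decreasing and convex, and $\phi$ is continuous.

Let $\Gamma(x)$ be the set of global maximizers of $g(x,\cdot)$ on $T$. If $y_k\to x$ and $t_k\in\Gamma(y_k)$, then every cluster point of $\{t_k\}$ lies in $\Gamma(x)$, as is seen by taking limits in $g(y_k,t_k)\ge g(y_k,t)$.

Linearizing the objective and a single constraint gives

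$$\ell(x,t;s)=f(x)+s^T\nabla f(x)+P\big(g(x,t)+s^T\nabla_xg(x,t)\big),$$

which is continuous in all its arguments and convex in $s$. Since $P$ is non-decreasing,

$$\phi(x)=\max_{t\in T}\ell(x,t;0),\quad\text{with the maximum attained at every }t\in\Gamma(x). \tag{2}$$

On compact sets $\nabla f$ and $\nabla_xg$ are bounded and uniformly continuous, and $P$ is Lipschitz. The mean value theorem, applied to $f$ and to $g(\cdot,t)$, therefore gives

$$\ell(x+\alpha s+\alpha^2c,\,t;\,0)=\ell(x,t;\alpha s)+o(\alpha)\quad\text{as }\alpha\to0^+, \tag{3}$$

uniformly for $t\in T$ and for $x,s,c$ in any bounded set. Taking $c=0$ and maximizing over $t$ yields, with the same uniformity,

$$\phi(x+\alpha s)=\max_{t\in T}\ell(x,t;\alpha s)+o(\alpha). \tag{4}$$

The maximum in (4) is a finite convex function of $\alpha\in\mathbb R$, so the limit in the following definition exists.

**DEFINITION 2.1** A point $x$ is a *critical point* of $\phi$ if, for every unit vector $u$,

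$$\lim_{\epsilon\to0^+}\frac{\phi(x+\epsilon u)-\phi(x)}{\epsilon}\ge0 .\qquad\square$$

## 3 The algorithm.

Iteration $k$ of the algorithm of [9] starts from a point $x_k$ and a symmetric matrix $H_k$.

**Algorithm Summary:**

1. Search for maximizers of $g(x_k,\cdot)$, obtaining a non-empty finite set $A_k\subseteq T$.

2. Find the minimizer $s_k$ of
$$\psi_k(s)=\max_{t\in A_k}\ell(x_k,t;s)+\tfrac12s^TH_ks, \tag{5}$$
and put $\Delta_k=\psi_k(0)-\psi_k(s_k)\ge0$.

3. Choose a correction $c_k$ with $\|c_k\|\le\|s_k\|$. Let $\alpha_k$ be the first of the trial values $\alpha=1,\beta,\beta^2,\dots$ for which
$$\phi(x_k+\alpha s_k+\alpha^2c_k)\le\phi(x_k)-\rho\alpha\Delta_k, \tag{6}$$
and put $x_{k+1}=x_k+\alpha_ks_k+\alpha_k^2c_k$. Here $\beta,\rho\in(0,1)$ are fixed.

4. Update the penalty parameters and the matrix. The matrices must satisfy
$$\gamma_1\|s\|^2\le s^TH_ks\le\gamma_2\|s\|^2\qquad\forall s,\ \forall k, \tag{7}$$
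for some constants $\gamma_1,\gamma_2>0$.

Because $P$ is non-decreasing, (5) is exactly the objective function of the $L_\infty$ quadratic programme in [9]. That paper takes $\rho<\frac12$, and gives particular rules for choosing $c_k$ and for raising $\mu$ and $\nu$ in steps 2 and 4. Any rules are allowed here.

The following are assumptions 3.1 and 4.1 of [9].

**ASSUMPTION 3.1** The set $\Gamma(x)$ is finite for every $x$. $\square$

For each $\tau\in\Gamma(x)$, fix a closed ball centred at $\tau$ which contains no other member of $\Gamma(x)$, and let $B(x,\tau)$ be its intersection with $T$. In the terminology of [9], an *extension* of $\tau$, evaluated at $x_k$, is a global maximizer of $g(x_k,\cdot)$ on such a set.

**ASSUMPTION 3.2** For every $k$, $\Gamma(x_k)\subseteq A_k$. Moreover, every $x$ has a neighbourhood such that, whenever $x_k$ lies in it, $A_k$ contains a global maximizer of $g(x_k,\cdot)$ on $B(x,\tau)$ for each $\tau\in\Gamma(x)$. $\square$

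The first part of this assumption and (2) give $\psi_k(0)=\phi(x_k)$.

## 4 Convergence.

The one estimate needed concerns a short step which has been rejected. It compares the largest constraint at the trial point with each constraint in the model.

**PROPOSITION 4.1** *Let (7) and the assumptions of section 3 hold. Let $k$ range over a set of iterations on which $\mu,\nu$ are fixed and $x_k,s_k$ are bounded. If $\alpha\in(0,1]$ violates (6), and $t\in\Gamma(x_k+\alpha s_k+\alpha^2c_k)$, then*

$$(1-\rho)\Delta_k\le\ell(x_k,t;s_k)-\ell(x_k,w;s_k)+o(1)\qquad\forall w\in A_k, \tag{8}$$

*where the $o(1)$ term tends to zero with $\alpha$, uniformly in $k$, $t$ and $w$.*

PROOF. By (2), (3), and the convexity of $\ell$ in $s$,

$$\begin{aligned}
\phi(x_k)-\rho\alpha\Delta_k&<\phi(x_k+\alpha s_k+\alpha^2c_k)\\
&=\ell(x_k,t;\alpha s_k)+o(\alpha)\\
&\le(1-\alpha)\phi(x_k)+\alpha\,\ell(x_k,t;s_k)+o(\alpha).
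\end{aligned}$$

Hence $\phi(x_k)-\rho\Delta_k\le\ell(x_k,t;s_k)+o(1)$. Adding $\ell(x_k,w;s_k)\le\psi_k(s_k)=\phi(x_k)-\Delta_k$ gives (8). $\square$

It follows that step 3 always terminates. If every trial value were rejected at some iteration $k$, the corresponding points $t$ would have a cluster point $w\in\Gamma(x_k)\subseteq A_k$, and (8) would give $\Delta_k=0$. But then $s_k=c_k=0$ by the strict convexity of $\psi_k$, and $\alpha=1$ satisfies (6).

**THEOREM 4.2** *Given:*

1. *Assumptions 3.1 and 3.2 are satisfied, and so is (7).*
2. *The parameters $\mu$ and $\nu$ change at only finitely many iterations.*

*Then each cluster point of $\{x_k\}$ is a critical point of $\phi$, taken with the final values of $\mu$ and $\nu$.*

PROOF. Discard the iterations up to the last change of parameters, and let $x_*$ be a cluster point. The sequence $\{\phi(x_k)\}$ is non-increasing and clusters at $\phi(x_*)$, so it converges. Thus $\alpha_k\Delta_k\to0$ by (6). From now on $k$ runs through a subsequence on which $x_k\to x_*$, thinned as required. The steps $s_k$ are bounded on it, because $P\ge0$ and (7) give

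$$f(x_k)+s_k^T\nabla f(x_k)+\tfrac12\gamma_1\|s_k\|^2\le\psi_k(s_k)\le\phi(x_k).$$

First, $\Delta_k\to0$ after thinning. This is immediate unless $\alpha_k\to0$. In that case, for large $k$, the trial value $\alpha_k/\beta$ was rejected, at a trial point $y_k$ which tends to $x_*$. Choose $t_k\in\Gamma(y_k)$, and thin so that $t_k\to\tau\in\Gamma(x_*)$. For large $k$, assumption 3.2 supplies $w_k\in A_k$ maximizing $g(x_k,\cdot)$ on $B(x_*,\tau)$. Since $g(x_k,w_k)\ge g(x_k,\tau)$, every cluster point of $\{w_k\}$ lies in $\Gamma(x_*)\cap B(x_*,\tau)=\{\tau\}$. So $t_k$ and $w_k$ both tend to $\tau$. By (8) and the uniform continuity of $\ell$ on compact sets,

$$0\le(1-\rho)\Delta_k\le\ell(x_k,t_k;s_k)-\ell(x_k,w_k;s_k)+o(1)\longrightarrow0 .$$

Second, let $u$ be a unit vector and $\epsilon>0$. As $s_k$ minimizes $\psi_k$ and $A_k\subseteq T$, (7) and (4) give

$$\psi_k(0)-\Delta_k\le\psi_k(\epsilon u)\le\max_{t\in T}\ell(x_k,t;\epsilon u)+\tfrac12\gamma_2\epsilon^2=\phi(x_k+\epsilon u)+o(\epsilon),$$

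where the $o(\epsilon)$ term is uniform in $k$. Since $\psi_k(0)=\phi(x_k)$, letting $k\to\infty$ yields $\phi(x_*)\le\phi(x_*+\epsilon u)+o(\epsilon)$. Hence $x_*$ is critical. $\square$

This contains theorem 5.2 of [9]. The additional hypothesis made there, that the iterates are bounded, serves only to guarantee that a cluster point exists.

The same proof allows the members of $A_k$ to be approximate maximizers, and allows $\Gamma(x_*)$ to be infinite. Termination of step 3 must then be assumed, and $\phi$ must still be evaluated exactly in (6).

**COROLLARY 4.3** *Drop assumptions 3.1 and 3.2. Suppose that the algorithm generates an infinite sequence, that (7) holds, and that $\mu,\nu$ change finitely often. If, along some subsequence, $x_k\to x_*$ and $\operatorname{dist}(\tau,A_k)\to0$ for every $\tau\in\Gamma(x_*)$, then $x_*$ is a critical point of the final penalty function.*

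PROOF. The two assumptions were used only to find $w_k\in A_k$ tending to a given $\tau\in\Gamma(x_*)$, and to obtain $\psi_k(0)=\phi(x_k)$. Now take $w_k$ to be a point of $A_k$ nearest to $\tau$. Proposition 4.1 and the bound on $s_k$ require only $\psi_k(0)\le\phi(x_k)$, which holds by (2). The last step requires only $\psi_k(0)\to\phi(x_*)$. This follows, for any $\tau\in\Gamma(x_*)$, from

$$\phi(x_k)\ge\psi_k(0)\ge\ell(x_k,w_k;0)\longrightarrow\phi(x_*).\qquad\square$$

## 5 Conclusion.

Under the hypotheses of theorem 4.2, both termination of the arc search and criticality of cluster points follow from inequality (8). If a very short step is rejected while the predicted decrease stays away from zero, then the largest constraint at the trial point is far from every constraint in the model. Near a cluster point, assumption 3.2 rules this out. As in [9], the conclusion concerns the penalty function, and a cluster point need not be feasible for (1).

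## References

[1] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, 1999.

[2] J. V. Burke, Descent methods for composite nondifferentiable optimization problems, *Math. Programming* 33 (1985), 260–279.

[3] J. V. Burke and A. Engle, Line search and trust-region methods for convex-composite optimization, arXiv:1806.05218 (2018).

[4] A. R. Conn and N. I. M. Gould, An exact penalty function for semi-infinite programming, *Math. Programming* 37 (1987), 19–40.

[5] I. D. Coope and G. A. Watson, A projected Lagrangian algorithm for semi-infinite programming, *Math. Programming* 32 (1985), 337–356.

[6] J. M. Danskin, The theory of max-min, with applications, *SIAM J. Appl. Math.* 14 (1966), 641–664.

[7] P. Ochs, J. Fadili and T. Brox, Non-smooth non-convex Bregman minimization: unification and new algorithms, arXiv:1707.02278 (2017).

[8] E. R. Panier and A. L. Tits, A globally convergent algorithm with adaptively refined discretization for semi-infinite optimization problems arising in engineering design, *IEEE Trans. Automat. Control* 34 (1989), 903–908.

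[9] C. J. Price and I. D. Coope, The $L_\infty$ exact penalty function in semi-infinite programming, Report No. 51, Department of Mathematics, University of Canterbury, November 1989.

[10] C. J. Price and I. D. Coope, An exact penalty function algorithm for semi-infinite programmes, *BIT* 30 (1990), 723–734.

[11] C. J. Price and I. D. Coope, Numerical experiments in semi-infinite programming, *Comput. Optim. Appl.* 6 (1996), 169–189.

[12] Y. Tanaka, M. Fukushima and T. Ibaraki, A globally convergent SQP method for semi-infinite nonlinear optimization, *J. Comput. Appl. Math.* 23 (1988), 141–153.

[13] G. A. Watson, Globally convergent methods for semi-infinite programming, *BIT* 21 (1981), 362–373.

[14] J. L. Zhou and A. L. Tits, An SQP algorithm for finely discretized continuous minimax problems and other minimax problems with many objective functions, *SIAM J. Optim.* 6 (1996), 461–487.
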